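# The Finite-Sample Price of Correct Constraints in Partially Identified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equality constraints that over-identify a partially identified model reduce the asymptotic variance of the maximum likelihood estimator. We ask how much the same constraints, when correct, can *increase* its mean squared error at sample size $n$. We answer this for every assumption whose implications for a multinomial table are log-linear. If the model is two-level, the worst-case ratio of constrained to unconstrained error is $n^{\gamma+o(1)}$, for a rational number $\gamma$ given by finitely many linear programs. Otherwise the ratio is infinite for all large $n$. For a logistic regression with responses missing at random, the ratio stays finite exactly when the design is unimodular, and we find its exact order. In the example of Luo, Bouchard-Côté, Cohen Freue and Gustafson (2016) that order is $n^{1/3}$, and one further binary covariate makes the ratio infinite. A just-identifying assumption can also have an infinite ratio.

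**Keywords:** Constrained maximum likelihood; Partial identification; Log-linear models; Missing data; Unimodular designs.

**MSC2020:** 62F30 (Primary); 62H17, 62J12.

## 1. Introduction

When a study cannot observe everything of interest, the data may determine only part of the parameter vector [17]. Assumptions are then added to recover the rest. An assumption may also restrict the part that was already identified, in which case it changes estimates that did not need it.

Building on Aitchison and Silvey [1], Luo et al. [16] derived the limiting distribution of the constrained maximum likelihood estimator in this setting. They found that over-identification brings an efficiency gain and just-identification does not. They illustrated the gain by comparing the asymptotic variances of estimated cell probabilities in a logistic regression with missing responses.

That comparison fixes the parameter and lets $n$ grow. In this paper we fix $n$ and ask for the largest factor by which a correct assumption can multiply the mean squared error. We call this factor the price of the assumption. For all log-linear assumptions, we determine when it is finite and the exponent of its growth. For a unimodular logistic design whose largest minimal linear dependence involves $m$ covariate patterns, the price has exact order $n^{\gamma_m}$, where

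$$\gamma_m=\max_{k\in\{2,\dots,m\}}\frac{(m-k)(k-2)}{k}.$$

The same order governs the estimates of the unidentified parameters.

The asymptotic benefit of fitting a correct model was shown by Altham [3]. Finite-sample reversals are known for normal means under inequality and other convex constraints [2, 11, 20]. For contingency tables, Mano [18] showed that, among graphical models, maximum likelihood agrees with the best unbiased estimator exactly in the decomposable case. This gives price one for decomposable models but does not measure the loss for the others. Our finiteness condition is the one that Sullivant [21] met when comparing linear and integer programming bounds on cell counts. We know of no earlier determination of the price.

Section 2 sets up the problem, and Section 3 treats general log-linear assumptions. Section 4 solves the missing data problem explicitly. Section 5 returns to just- and over-identification, and Section 6 discusses the scope of the results.

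## 2. Statistical problem

Each of $n$ independent observations falls in one cell of a finite set $\mathcal I$. The identified parameter is the positive vector $\phi$ of cell probabilities. The table of counts $N$ has mean $\mu=n\phi$. The unidentified parameter $\psi$ does not enter the likelihood, so constraints $h(\phi,\psi)=0$ affect the likelihood only through

$$\mathcal M=\{\phi: h(\phi,\psi)=0\text{ for some }\psi\}.$$

Because cells may be empty, we maximize the likelihood over the closure $\overline{\mathcal M}$ and write $\hat\mu$ for $n$ times the maximizer. The unconstrained estimate of $\mu$ is $N$. The **price** is

$$\rho_n=\sup_{\phi\in\mathcal M}\ \sup_{f}\ \frac{E\{f^T(\hat\mu-\mu)\}^2}{\operatorname{Var}(f^TN)},$$

where $f$ ranges over nonconstant vectors. Numerator and denominator are polynomials in $\phi$. We may therefore also use any $\phi\in\overline{\mathcal M}$ at which the denominator is positive. Centering $f$ and applying the Cauchy–Schwarz inequality gives

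$$\rho_n\le \sup_{\phi\in\mathcal M}\sum_i \frac{E(\hat\mu_i-\mu_i)^2}{\mu_i}.\tag{1}$$

The assumption is **log-linear** if $\mathcal M=\{\phi:\log\phi\in L\}$ for a subspace $L\subset\mathbb R^{\mathcal I}$ that contains the constants and has dimension $d\ge2$. Functions of vectors act coordinatewise, and $w^+=\max(w,0)$. Let $L_+$ be the cone of nonnegative vectors in $L$, and let $\mathcal C$ be the closure of $\{e^w:w\in L\}$. We use the following standard facts [7, 10, 15].

- **(M1)** The estimate $\hat\mu$ is the unique point of $\mathcal C$ with $\hat\mu-N\in L^\perp$. It minimizes $\sum_j g_j\log g_j$ over $\{g\ge0:g-N\in L^\perp\}$.
- **(M2)** We have $\hat\mu_i>0$ exactly when some such $g$ has $g_i>0$. Equivalently, every $\ell\in L_+$ with $\ell^TN=0$ has $\ell_i=0$.

The model is **two-level** if the cone $L_+$ is generated by vectors with entries in $\{0,1\}$. Geometrically, each facet inequality of the marginal polytope takes just two values on the cells. In that case $L$ has a rational basis. Throughout, $C$ denotes constants independent of $n$ and $\phi$.

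## 3. The price of constrained maximum likelihood estimation

All assumptions in this section are log-linear.

### 3.1 Finiteness of the price

**Lemma 1.** *Suppose the model is two-level. For each cell $i$ there is a family $\mathcal S_i$ of sets of at most $d$ cells with the following properties. If $\hat\mu_i>0$, then all cells of some $S\in\mathcal S_i$ are occupied. Moreover, $\prod_{j\in S}\phi_j\le\phi_i$ for all $S\in\mathcal S_i$ and $\phi\in\mathcal M$. Consequently,*

$$\Pr(\hat\mu_i>0)\le Cn^d\phi_i.\tag{2}$$

*Proof.* Let $\mathcal S_i$ consist of the sets $S$ of at most $d$ cells such that every $\ell\in L_+$ vanishing on $S$ vanishes at $i$. We can choose at most $d$ occupied cells so that any element of $L$ vanishing on them vanishes on all occupied cells. If $\hat\mu_i>0$, this set belongs to $\mathcal S_i$ by (M2).

For $S\in\mathcal S_i$, the inequality $\sum_{j\in S}\ell_j\ge\ell_i$ holds for every $0/1$ vector in $L_+$. It therefore holds on all of $L_+$, which contains $-\log\phi$. Finally, $E\prod_{j\in S}N_j\le n^{|S|}\prod_{j\in S}\phi_j$ gives (2). ∎

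**Theorem 1.** *If the model is two-level, then $1\le\rho_n\le Cn^{d+1}$. Otherwise $\rho_n=\infty$ for every $n\ge d$.*

*Proof.* A nonconstant $f\in L$ has $f^T\hat\mu=f^TN$, so $\rho_n\ge1$. The upper bound follows from (1), (2) and

$$E(\hat\mu_i-\mu_i)^2\le\mu_i^2+n^2\Pr(\hat\mu_i>0).$$

For the converse we use an intermediate level of a facet, as in [21, Theorem 4.3]. Some extreme ray of $L_+$ is spanned by a vector $\ell$ with $0<\ell_j<\ell_i$ for two cells $i,j$. Let $F$ be its zero set. If $\ell'\in L$ vanishes on $F$, then $\ell\pm\epsilon\ell'\in L_+$ for small $\epsilon$, so $\ell'$ is a multiple of $\ell$. Hence there is a set $S\subset F$ of $d-1$ cells on which only the multiples of $\ell$ vanish.

Take a table $N^0$ with one observation in cell $j$ and the other $n-1$ spread over all cells of $S$. No nonzero element of $L$ vanishes on its support, so $\hat\mu_i(N^0)>0$. Let $\phi\propto\epsilon^{\ell}$ and $\epsilon\to0$. Then $\Pr(N=N^0)\asymp\epsilon^{\ell_j}$, whereas $\operatorname{Var}(N_i)\le\mu_i\asymp\epsilon^{\ell_i}$. The ratio for cell $i$ tends to infinity. ∎

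### 3.2 Asymptotic growth of the price

We now record true and fitted counts by their exponents in $n$. Tracking exponents in this way is the idea behind tropical maximum likelihood [6]. Here we must also account for the probability of the data.

A **scenario** consists of a cell $i$, vectors $w,v\in L$ and a nonnegative integer vector $K$, subject to two conditions.

- **(S1)** We have $w\le1$, $w^+=v^+$ and $v_i\le0$, and $K$ vanishes on $\{v>0\}$.
- **(S2)** For each $\tau\in[v_i,0]$ there is a vector $y^\tau$ that is positive on $\{v=\tau\}$ and zero on $\{v<\tau\}$. These vectors satisfy $y^0\in K+L^\perp$ and $y^\tau\in L^\perp$ for $\tau<0$.

In a scenario, the true means have order $n^w$, the fitted means down to that of cell $i$ have order $n^v$, and the cells with bounded means show the counts $K$. Its **value** is $2v_i-w_i+K^Tw$. Let $\gamma(L)$ be the supremum of zero and all these values.

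**Lemma 2.** *For every log-linear assumption, $E(\hat\mu_i-\mu_i)^2\le C(1+\mu_i)$.*

*Proof.* Put $\Delta(a,b)=a\log(a/b)-a+b$ and $G=\sum_j\Delta(N_j,\mu_j)$. Since $L$ contains $\log\mu$ and the constants, (M1) gives $\sum_j\Delta(\hat\mu_j,\mu_j)\le G$. From $\Delta(a,b)\ge(\sqrt a-\sqrt b)^2$ we obtain

$$|\hat\mu_i-\mu_i|\le2\sqrt{\mu_iG}+G.$$

It remains to bound $E\Delta(N_j,\mu_j)^2$ by a constant. For $\mu_j\ge1$, use $\Delta(N_j,\mu_j)\le(N_j-\mu_j)^2/\mu_j$ and $E(N_j-\mu_j)^4\le4\mu_j^2$. For $\mu_j<1$, use $\Delta(N_j,\mu_j)\le N_j^2+N_j\log(1/\mu_j)+1$ and $EN_j^2\le EN_j^4\le15\mu_j$. ∎

The set $\mathcal P=\{w^+:w\in L\}$ is a finite union of polyhedral cones. It is therefore closed, and it contains $(\log\nu)^+$ for every $\nu\in\mathcal C$.

**Lemma 3.** *Let $g,\nu,\hat g$ be sequences of nonnegative vectors bounded by a power of $n$, with $\nu,\hat g\in\mathcal C$ and $\hat g-g\in L^\perp$. If $\log(1+g)=\log(1+\nu)+o(\log n)$, then $\log(1+\hat g)=\log(1+\nu)+o(\log n)$.*

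*Proof.* Pass to a subsequence on which $\log(1+\nu)/\log n$ and $\log(1+\hat g)/\log n$ converge. Since $\mathcal P$ is closed, the limits are $a^+$ and $b^+$ for some $a,b\in L$. If $a^+\ne b^+$, then

$$\tau=\max\{\max(a_j,b_j):a_j\ne b_j\}>0.$$

Consider the identity $\sum_j(b_j-a_j)(\hat g_j-g_j)=0$. Every index attaining this maximum contributes a positive term of size $n^{\tau+o(1)}$. All other terms are $O(n^{\tau'})$ for some $\tau'<\tau$. This is a contradiction. ∎

**Theorem 2.** *For every two-level model, $\gamma(L)$ is rational and*

$$\lim_{n\to\infty}\frac{\log\rho_n}{\log n}=\gamma(L).$$

*Proof.* **Lower bound.** Take a scenario with positive value. Put $y=\sum_\tau n^\tau y^\tau$, summing over $\tau=0$ and the values of $v$ in $[v_i,0)$. Then $y$ is bounded, $y-K\in L^\perp$, and for large $n$,

$$y_j\asymp n^{v_j}\ \text{ if }v_i\le v_j\le0,\qquad y_j=0\ \text{ if }v_j<v_i.$$

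Suppose that $w\le0$. Then $y\ge0$ and $y_i>0$. Every $0/1$ vector $\ell\in L_+$ with $\ell_i=1$ has $\ell^TK=\ell^Ty>0$, and so $\ell^TK\ge1$. Hence $\ell^TK\ge\ell_i$ on $L_+$. Taking $\ell=-w$ shows that the value is at most $2v_i\le0$, a contradiction. Thus $\max_jw_j>0$. Rescaling $w$ and $v$ so that $\max_j w_j=1$ does not decrease the value.

Take $\phi\propto n^w$, so that $\mu_j\asymp n^{w_j}$. Let $\mathcal E$ be the event that $N_j=K_j$ whenever $w_j\le0$ and $\mu_j/2\le N_j\le2\mu_j$ otherwise. The cells with $w_j\le0$ have total probability $O(1/n)$. The multinomial formula and Chebyshev's inequality therefore give $\Pr(\mathcal E)\asymp n^{K^Tw}$.

On $\mathcal E$, the vector $g=N-K+y$ satisfies $\hat\mu-g\in L^\perp$. It has $g_j\asymp n^{v_j}$ when $v_j\ge v_i$, and $g_j=0$ otherwise. Choose $\sigma<v_i$ above all values of $v$ that are smaller than $v_i$. Lemma 3, applied to $n^{-\sigma}g$, $n^{v-\sigma}$ and $n^{-\sigma}\hat\mu$, gives $\hat\mu_i=n^{v_i+o(1)}$. This holds along every sequence of tables in $\mathcal E$, hence uniformly on $\mathcal E$.

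Positivity of the value implies $w_i<v_i$, so $\mu_i$ is negligible beside $\hat\mu_i$. Therefore

$$\rho_n\ge n^{2v_i+K^Tw-w_i-o(1)}.$$

This proves the lower bound. With Theorem 1, it also shows that $\gamma(L)$ is finite.

**Rationality.** Condition (S2) depends on $v$ only through the weak ordering of its coordinates and $0$. Fix this ordering and the cell $i$. By Dickson's lemma [8], there are finitely many coordinatewise minimal permitted vectors $K$. Only these matter, since $w\le0$ on the support of $K$. For each of them, we maximize a rational linear function of $(w,v)$ subject to rational linear equations and inequalities. Thus $\gamma(L)$ is the largest of finitely many rational numbers.

**Upper bound.** Suppose that $0<\Gamma<\limsup\log\rho_n/\log n$. We show that $\Gamma\le\gamma(L)$, passing to subsequences as needed. By (1), there are a fixed cell $i$ and parameters with $E(\hat\mu_i-\mu_i)^2\ge n^\Gamma\mu_i$. Lemma 2 forces $\mu_i\to0$, so $E\hat\mu_i^2\ge n^\Gamma\mu_i/2$. We may assume that $\log(1+\mu)/\log n\to z$. Put $B=\{z>0\}$, and note that $i\notin B$.

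*Step 1: selecting a table.* Call $N$ typical if $|\log(1+N_j)-\log(1+\mu_j)|\le\sqrt{\log n}$ for all $j$. For $S\in\mathcal S_i$, let $N'$ be multinomial with $n-|S|$ trials. Lemma 1 gives

$$E\Big[\prod_{j\in S}N_j;\ N\text{ atypical}\Big]\le n^d\phi_i\Pr(N'+1_S\text{ is atypical}).$$

By Chernoff's bounds, the last probability decays faster than every power of $n$, uniformly in $\phi$. Since $\hat\mu_i\le n$, atypical tables contribute $o(\mu_i)$ to $E\hat\mu_i^2$.

Group the typical tables with $\hat\mu_i>0$ by their counts outside $B$. There are $n^{o(1)}$ groups. Choose the group contributing most to $E\hat\mu_i^2$, and let $P_n$ be its probability. Let $N^{(n)}$ be its table with the largest $\hat\mu_i$, and let $K^{(n)}$ be that table with the counts in $B$ set to zero. From now on $\hat\mu=\hat\mu(N^{(n)})$. Then

$$\hat\mu_i^2P_n\ge n^{\Gamma-o(1)}\mu_i.\tag{3}$$

*Step 2: the fitted exponents.* We may assume that $\log\hat\mu/\log n\to\bar v\in[-\infty,1]^{\mathcal I}$. Lemma 3 gives $\bar v^+=z$, and (2) and (3) give $\bar v_i>-\infty$. Fix $\sigma<\bar v_i$. Because $\mathcal P$ is closed, it contains $(\bar v-\sigma)^+$. Hence some $v\in L$ satisfies $\max(v,\sigma)=\max(\bar v,\sigma)$. In particular, $v^+=z$ and $v_i=\bar v_i\le0$.

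*Step 3: condition (S2).* Let $D=\{v<0\}$, and let $V$ be the rational subspace obtained by restricting $L^\perp$ to $D$. We have $\hat\mu_D-N^{(n)}_D\in V$ and $\|\hat\mu_D\|\le n^{-\delta}$ for some $\delta>0$. Integer points outside a rational subspace have distance from it bounded away from zero. Thus $N^{(n)}_D$, and hence $\hat\mu_D$, belongs to $V$ for large $n$.

A fixed linear right inverse of the restriction map gives $u\in L^\perp$ with $u_D=\hat\mu_D$ and $\|u\|\le Cn^{-\delta}$. The vector

$$y^0=\hat\mu-u-N^{(n)}+K^{(n)}$$

lies in $K^{(n)}+L^\perp$ and vanishes on $D$. It is positive on $\{v=0\}$, where $\hat\mu_j=n^{o(1)}$.

Now let $\tau\in[v_i,0)$ be a value of $v$. The restriction of $u$ to $\{v<\tau\}$ is $O(n^{\tau-\delta'})$ for some $\delta'>0$. Extend it to $u'\in L^\perp$ of the same order. Then $y^\tau=u-u'$ vanishes on $\{v<\tau\}$ and is positive on $\{v=\tau\}$, where $u_j=n^{\tau+o(1)}$. For all other negative $\tau$, take $y^\tau=0$. So (S2) holds for $(i,v,K^{(n)})$ for every large $n$.

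*Step 4: the value.* By Dickson's lemma, we may assume that $K^{(n)}\ge K$ for a fixed $K$ satisfying (S2). Put $w^{(n)}=\log\mu/\log n\in L$. Factorial moments give $P_n\le\Pr(N\ge K)\le\prod_j\mu_j^{K_j}$, so (3) yields

$$2v_i-w_i^{(n)}+K^Tw^{(n)}\ge\Gamma-o(1).$$

The polyhedron $\{w\in L:w=z\text{ on }B,\ w\le0\text{ off }B\}$ contains $v$, and $w^{(n)}$ violates its defining conditions by $o(1)$. By Hoffman's bound [13], the distance to a nonempty polyhedron is at most a constant times the largest violation. We can therefore move $w^{(n)}$ by $o(1)$ to obtain a scenario of value at least $\Gamma-o(1)$. ∎

## 4. Example problem and exact rates

We now take the example of [16] with an arbitrary design. A covariate $X$ with finitely many values, or strata, is always observed, while a binary response $Y$ may be missing. Stratum $x$ has observable cells $(0,x)$, $(1,x)$ and $(?,x)$. Its unidentified parameter is $\psi_x=\Pr(Y=1\mid X=x,\ Y\text{ missing})$.

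Assume that $Y$ is missing at random and follows a logistic regression whose design vectors $z_x$ include an intercept. The constraints are then

$$\psi_x=\frac{\phi_{1x}}{\phi_{0x}+\phi_{1x}},\qquad \log\frac{\phi_{1x}}{\phi_{0x}}=z_x^T\beta\quad\text{for some }\beta.$$

This assumption is log-linear. The space $L^\perp$ consists of the vectors $u$ with $u_{1x}=-u_{0x}=c_x$ and $u_{?x}=0$, where $\sum_xc_xz_x=0$.

A **circuit** is a nonzero dependence $c$ of minimal support, and its size is the number of strata in that support. The design is **unimodular** if every circuit can be scaled to have entries in $\{0,\pm1\}$. We then use this scaling. Because of the intercept, such circuits have even size. For the vector $u$ of a circuit, write $U^+$ and $U^-$ for its positive and negative cells. Each stratum of the circuit has one cell in each set.

We also measure the price of estimating $\psi$. Let $n_x=N_{0x}+N_{1x}$. Missingness at random alone gives the estimate $N_{1x}/n_x$, while both assumptions give $\hat\psi_x=\hat\mu_{1x}/n_x$. Define

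$$\rho_n^\psi=\sup\frac{E[(\hat\psi_x-\psi_x)^2\mid\mathbf n]}{\psi_x(1-\psi_x)/n_x}.$$

The supremum is over $\beta$, allocations $\mathbf n=(n_x)$ with total at most $n$, and strata with $n_x\ge1$.

For a circuit of a unimodular design, let $\lambda_u(N)$ be the unique root in $[-\min_{U^+}N_j,\ \min_{U^-}N_j]$ of

$$\prod_{j\in U^+}(N_j+\lambda)=\prod_{j\in U^-}(N_j-\lambda).\tag{4}$$

For four strata this is Bartlett's equation [5]. If all complete cases lie in the strata of this circuit, then $\hat\mu=N+\lambda_uu$ by (M1). The next lemma reduces the general case to this one. Its argument is of the kind used in proximity theorems for convex optimization [12].

**Lemma 4.** *For a unimodular design, let $\mathcal U$ contain one vector from each pair $\pm u$ of circuit vectors. Then $\hat\mu-N=\sum_{u\in\mathcal U}\alpha_uu$ with $|\alpha_u|\le|\lambda_u(N)|$.*

*Proof.* Every vector in a subspace is a positive combination of minimal-support vectors of that subspace whose nonzero entries agree with it in sign [19]. Apply this to $\hat\mu-N$ and combine repeated terms. For a term $\alpha u$ with $\alpha>0$, we have $\hat\mu_j\ge N_j+\alpha$ on $U^+$ and $0\le\hat\mu_j\le N_j-\alpha$ on $U^-$. Hence

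$$\prod_{U^+}(N_j+\alpha)\le\prod_{U^+}\hat\mu_j=\prod_{U^-}\hat\mu_j\le\prod_{U^-}(N_j-\alpha),$$

which implies $\alpha\le\lambda_u(N)$. ∎

**Lemma 5.** *Let $u$ come from a circuit of size $m$ in a unimodular design. Condition on $N$ lying on a given line $N^0+\mathbb Zu$, where $N^0$ is a table, and write $N=N^0+Ju$. Under this conditional law,*

$$E\lambda_u(N)^2\le(18+2^mn^{\gamma_m})\operatorname{Var}(J).$$

*For $m=4$, the factor may be replaced by $34+n^{1/3}$.*

*Proof.* Put $\theta=\lambda_u(N^0)$, so that $\lambda_u(N)=\theta-J$. Since $\prod_{U^+}\phi_j=\prod_{U^-}\phi_j$, consecutive conditional probabilities $\pi_a=\Pr(J=a)$ satisfy

$$\frac{\pi_{a+1}}{\pi_a}=\frac{\prod_{U^-}(N^0_j-a)}{\prod_{U^+}(N^0_j+a+1)}.$$

By (4), this ratio exceeds one if $a+1\le\theta$ and is below one if $a\ge\theta$. Thus $J$ is unimodal, with a mode $a^*$ satisfying $|a^*-\theta|<1$.

We use a discrete form of the classical mode–variance inequality [14]. Decomposing $\pi$ by its level sets expresses it as a mixture of uniform laws on integer intervals containing $a^*$. On an interval of $h+1$ points, the variance is $h(h+2)/12$ and the second moment about $a^*$ is at most $h(2h+1)/6$. Hence $E(J-a^*)^2\le4\operatorname{Var}(J)$. If $|J-\theta|\ge1$, then $J\ne a^*$ and $|J-\theta|\le2|J-a^*|$. These values of $J$ contribute at most $16\operatorname{Var}(J)$.

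Nothing remains if $\theta$ is an integer. Otherwise put $a=\lfloor\theta\rfloor$ and $\lambda=\theta-a$. We have $\operatorname{Var}(J)\ge\pi_a\pi_{a+1}/(\pi_a+\pi_{a+1})$. The two remaining values of $J$ therefore contribute at most $(1+W+W')\operatorname{Var}(J)$, where

$$W=\lambda^2\frac{\pi_a}{\pi_{a+1}},\qquad W'=(1-\lambda)^2\frac{\pi_{a+1}}{\pi_a}.$$

Since $WW'\le1$, the total factor is at most $18+\max(W,W')$. Replacing $u$ by $-u$ exchanges $W$ and $W'$, so it suffices to bound $W$.

Let $M=N^0+au$, and suppose that exactly $k$ of its counts in $U^+$ are zero. Let $A\le n^{m-k}$ be the product of its other counts in $U^+$, and let $Q\ge1$ be the product of its counts in $U^-$. Equation (4) for $M$ gives $\lambda^kA\le Q$, while

$$W=\frac{\lambda^2}{Q}\prod_{U^+}(M_j+1)\le2^m\lambda^2\frac AQ.$$

If $k\le2$, then $\lambda^2A/Q\le1$. If $k\ge3$, then

$$\lambda^2A/Q\le(A/Q)^{1-2/k}\le n^{(m-k)(k-2)/k}.$$

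This proves the first claim. For $m=4$ it gives $W\le16$ unless $k=3$, and in that case $W=\lambda^2(A+1)/Q\le n^{1/3}+1$. ∎

**Theorem 3.** *Exactly one of the following cases occurs.*

1. *No circuit has size greater than two. Then $\rho_n=\rho_n^\psi=1$.*
2. *The design is unimodular and its largest circuit has size $m\ge4$. Then $\rho_n\asymp\rho_n^\psi\asymp n^{\gamma_m}$.*
3. *Some circuit has nonzero entries of unequal modulus. Then $\rho_n=\rho_n^\psi=\infty$ whenever $n$ is at least the size of that circuit.*

*Proof.* In case 1, the distinct design vectors are linearly independent, and the fit pools strata with equal design vectors. Thus $\hat\mu$ is the hypergeometric conditional mean of $N$ given the sufficient statistic. The Rao–Blackwell theorem bounds both prices by one. Equality is attained by $f\in L$ and by an allocation to a single stratum, respectively.

For the upper bound in case 2, Lemma 5 and the law of total variance give

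$$E(\lambda_u f^Tu)^2\le(18+2^mn^{\gamma_m})\operatorname{Var}(f^TN)$$

for every $u\in\mathcal U$. Lemma 4 and Minkowski's inequality then yield

$$\sqrt{\rho_n}\le1+|\mathcal U|\sqrt{18+2^mn^{\gamma_m}}.\tag{5}$$

The allocation is constant on each line. The argument therefore also applies conditionally on $\mathbf n$, which proves (5) for $\rho_n^\psi$.

For the lower bounds, we place complete cases only in the strata of one circuit $c$. Let $o_x$ be the odds of the $U^+$ cell against the $U^-$ cell in stratum $x$. As $c$ is the only dependence among these strata, any odds with $\sum_x|c_x|\log o_x=0$ are permitted.

In case 2, take a circuit on strata $1,\dots,m$, and a $k$ attaining $\gamma_m$, so that $3\le k<m$. Set

$$o_1=n^{-(m-k)},\qquad o_2=\dots=o_k=1,\qquad o_{k+1}=\dots=o_m=n.$$

Consider any allocation with $n_1=\dots=n_k=1$ and $n_x\ge n/(2m)$ for $k<x\le m$. With probability bounded away from zero, each of the $m$ strata has exactly one observation in $U^-$. Equation (4) then becomes

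$$\lambda^k\prod_{x=k+1}^m(n_x-1+\lambda)=(1-\lambda)^m,\tag{6}$$

so $\lambda\asymp n^{-(m-k)/k}$. This is the fitted count in the $U^+$ cell of stratum 1. The raw count in that cell has mean and variance at most $n^{-(m-k)}$. The ratio is therefore at least a constant times $n^{m-k-2(m-k)/k}=n^{\gamma_m}$, as required for $\rho_n^\psi$.

For $\rho_n$, give a complete case probability $1/n$ in each of the first $k$ strata and $1/m$ in each of the other $m-k$. Put the remaining mass on missing responses. An allocation of the required kind has probability tending to $e^{-k}$, and the same bound follows.

In case 3, choose strata with $0<|c_a|<|c_b|$. Set $o_a=\epsilon$, $o_b=\epsilon^{-|c_a|/|c_b|}$, and all other odds in the circuit equal to one. Allocate one complete case to each of its strata. All of them fall in $U^-$ with probability of order $\epsilon^{|c_a|/|c_b|}$. By (M2), the fitted count in the $U^+$ cell of stratum $a$ is then a positive constant. The raw count has mean and variance $O(\epsilon)$, so $\rho_n^\psi=\infty$. Giving these strata and the missing responses fixed positive probabilities proves $\rho_n=\infty$. ∎

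For two additive factors with $I,J\ge2$ levels, the circuits are the cycles of a complete bipartite graph, with alternating signs. The design is unimodular, with $m=2\min(I,J)$. Three additive binary covariates have the circuit $z_{100}+z_{010}+z_{001}-z_{111}-2z_{000}=0$, whose coefficients have unequal moduli. Theorem 3 gives the following prices.

| Additive logistic design | Price |
|---|---|
| $2\times2$, the example of [16] | order $n^{1/3}$ |
| $3\times3$ | order $n$ |
| $4\times4$ | order $n^2$ |
| $6\times6$ | order $n^{21/5}$ |
| $2\times2\times2$ | infinite for $n\ge5$ |
| Linear trend over three or more values | infinite for $n\ge3$ |

In the original example we can also find the leading constant.

**Corollary 1.** *For two additive binary covariates, $\rho_n^\psi/n^{1/3}\to1$.*

*Proof.* There is one circuit, so the second bound of Lemma 5 gives $\sqrt{\rho_n^\psi}\le1+\sqrt{34+n^{1/3}}$.

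Conversely, take the allocation $(1,1,1,n-3)$ and the odds $(\epsilon^3,\epsilon^{-1},\epsilon^{-1},\epsilon^{-1})$. As $\epsilon\to0$, the event leading to (6) has probability asymptotic to $(n-3)\epsilon^3$, and the raw variance in stratum 1 is asymptotic to $\epsilon^3$. Hence $\rho_n^\psi\ge(n-3)\lambda^2$, where $\lambda^3(n-4+\lambda)=(1-\lambda)^4$. This root satisfies $\lambda\sim n^{-1/3}$. ∎

At the sample size $n=1000$ used in [16], the root exceeds $0.088$, so $\rho_{1000}^\psi>7.7$.

## 5. Just- and over-identified situations

The excess of constraints over unidentified parameters decides whether there is an asymptotic gain, but it does not determine the price. A logistic design with a single circuit has an excess of one. By Theorem 3, its price can be one, infinite, or of order $n^{\gamma_m}$ for any even $m$.

Missingness at random alone is just-identifying and has price one, since it leaves $\phi$ unrestricted. Another just-identifying assumption behaves very differently. Let $X$ be binary, and assume that missingness is independent of $X$ given $Y$, as in Baker and Laird [4]. This imposes two constraints for two unidentified parameters.

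**Proposition 1.** *Under this assumption, $\rho_n=\infty$ for every $n\ge3$, whichever maximizer of the likelihood is selected.*

*Proof.* The set $\mathcal M$ is given by $\phi_{?x}=g_0\phi_{0x}+g_1\phi_{1x}$, where $g_y>0$ is the odds of missingness given $Y=y$. Take a table whose occupied cells are exactly $(0,0)$, $(1,0)$ and $(?,1)$. Every maximizer is positive on these cells. Along a sequence in $\mathcal M$ approaching it, both $g_y\le\phi_{?0}/\phi_{y0}$ stay bounded. Hence $\hat\mu_{y1}>0$ for some $y$.

For the true distribution, take $g_0=g_1=1$. Give cell $(y,1)$ weight $\epsilon$ and the other complete-case cells weight one, and normalize. As $\epsilon\to0$, the probability of our table stays bounded away from zero, while the mean and variance of $N_{y1}$ tend to zero. ∎

An unobserved cell can itself cause an infinite price. In capture–recapture with $p\ge3$ independent lists [9], the observed cells are the nonzero $y\in\{0,1\}^p$, and $L$ consists of the affine functions of $y$. The function $\sum_jy_j-1$ spans an extreme ray of $L_+$, since only its multiples vanish at all $p$ unit vectors. It takes both values $1$ and $2$, so $\rho_n=\infty$ for $n\ge p+1$. If the zero cell were observable, the estimator would be unbiased, and the next result would give price one.

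**Proposition 2.** *Fix $n$ and a log-linear assumption. If $\hat\mu$ is unbiased, then $\rho_n=1$. Otherwise, at almost every $\phi\in\mathcal M$, some $f$ has $\operatorname{Var}(f^T\hat\mu)>\operatorname{Var}(f^TN)$.*

*Proof.* The estimator is a function of the complete sufficient statistic $T$. If it is unbiased, it equals $E(N\mid T)$, and the Rao–Blackwell theorem applies.

In general, put $b(\phi)=E(\hat\mu-N)$. For $\ell\in L$ and $f=\ell+\epsilon g$,

$$\operatorname{Var}(f^T\hat\mu)-\operatorname{Var}(f^TN)=2\epsilon\operatorname{Cov}\{\ell^TN,\ g^T(\hat\mu-N)\}+O(\epsilon^2).$$

The covariance is the derivative of $g^Tb$ along $\phi_s\propto\phi e^{s\ell}$ at $s=0$. So the derivative of $b$ vanishes wherever no $f$ has increased variance. If these points have positive measure, the analytic function $b$ is constant.

Finally, choose $\ell\in L$ that separates any two cells separated by some element of $L$. Let $\phi\propto e^{s\ell}$ and $s\to\infty$. The limit is uniform on a set of cells where every element of $L$ is constant. At this limit $\hat\mu=n\phi$ surely, so the constant $b$ is zero. ∎

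The example of [16] falls in the second case for every $n\ge5$. Take counts $(1,0,0,0)$ in $U^+$ and $(1,1,1,1)$ in $U^-$, with all other responses missing. Then $E(N\mid T)=N+u/3$, but $1/3$ does not solve (4).

## 6. Discussion

These results are consistent with the limit theory of [16]. They measure how far its efficiency comparison is from holding uniformly in the parameter. By Lemma 2, a log-linear assumption has a bounded ratio for every cell whose raw count has variance at least one. The unbounded losses concern rare outcomes, which are often the ones for which a model is expected to help most. The estimator $E(N\mid T)$ avoids these losses, although it need not satisfy the constraints.

Two questions remain open. Outside logistic regression, we have not removed the $o(1)$ in Theorem 2 or found a general closed form for $\gamma(L)$. We also have no classification of assumptions whose observable implications are not log-linear. Proposition 1 shows that such a classification cannot rest on counting constraints.
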